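# Non-uniqueness in polychromatic CT with exact metal segmentation via convex integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for metal artifact reduction in computed tomography depend on a segmentation of the object or on a model of the X-ray spectrum, and their errors are usually attributed to inaccuracies in these inputs. We ask whether the sinogram determines the image when both inputs are exact and every line in the plane is measured without noise. It does so for all segmentations if and only if the attenuation curves of tissue and metal are proportional on the spectrum. In every other case, any sufficiently faint smooth feature of the tissue can be hidden completely by a suitable measurable metal set in a surrounding annulus. The two resulting images are bounded and nonnegative, and they share the same metal set and the same sinogram. More generally, any two smooth positive mixtures of the materials with comparable densities and equal sinograms are weak limits of such pairs. The proof combines two iterations. The first uses the curvature of the Beer–Lambert law to cancel a small mismatch between two sinograms, whether or not the mismatch satisfies the consistency conditions. The second separates the materials while keeping the sinograms equal.

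## 1. Introduction

X-ray computed tomography (CT) is usually modelled by the Radon transform, whose injectivity guarantees that complete data determine the image. An actual beam is polychromatic. When metal is present, the data depend nonlinearly on the object, and linear inversion produces severe artifacts. Metal artifact reduction (MAR) aims to recover the image from these nonlinear data.

One family of methods builds a prior image from a pre-segmentation. Examples are normalized MAR [2] and the reweighted joint spatial-Radon model [3]. Wang et al. [1] stressed how sensitive such methods are to the segmentation, and proposed a weighted variational model that needs only the position of the metal. A second family inverts the polychromatic model itself. Following the bone correction of Joseph and Spital [4], Elbakri and Fessler [5] treat the spectrum and a partition into non-overlapping materials as known, and reconstruct the density at each point. The discussion in [1] suggests a question that concerns both families. If the segmentation and the physics were known perfectly, would the data determine the image?

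The existing theory does not decide this. Microlocal analysis locates the streaks produced by homogeneous metal [6, 7], and recovers a polynomial hardening law from the streaks between two strictly convex bodies [8]. For a single material, the problem is injective and can be solved efficiently [9]. In multi-energy CT, uniqueness criteria [12] and counterexamples [11] concern a finite-dimensional map on each ray. Chen and Pananjady [10] determined, up to an additive term, the injectivity threshold of a discrete polychromatic model with freely chosen measurement vectors. They point out that injectivity for Radon measurements remains open.

The closest negative result is Boman's smooth positive weight for which the weighted Radon transform has a kernel [13]; see also [14]. There, the weight is designed to annihilate a given function. Subtracting two polychromatic sinograms also gives a weighted transform, but its weight is dictated by the spectrum and the two objects, so that freedom is not available.

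In this paper we answer the question in the negative, for every spectrum that distinguishes the two materials. There are three contributions.

- We prove that the model of [5] is injective for all segmentations only when it reduces to a single material. The ambiguity can take any prescribed smooth shape in a region that contains no metal.
- We prove a relaxation theorem. The ambiguities between smooth positive mixtures, where no segmentation is given, are weak limits of ambiguities with an exact common segmentation. In particular, the data do not determine the mass of the metal up to any fixed factor.
- We develop convex integration for nonlinear constraints on line integrals. Its main step converts an approximate equality of sinograms into an exact one by a smooth perturbation supported in an annulus.

The method uses several classical ideas. Absorbing an error by the mean quadratic effect of fast oscillations is due to Nash [15], and our use of smoothing follows Moser [16]. Successive lamination and the passage to a strong limit are standard in convex integration [17, 18, 19]. The observation that homogeneity strengthens directional convexity, which underlies Lemma 3.5, is taken from Kirchheim and Kristensen [20]. The new difficulty is that the constraint is nonlinear and is imposed on lines, while the objects must have compact support in the plane.

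Section 2 fixes the model. Section 3 states the main theorems and presents the construction, and Section 4 proves its convergence. Section 5 gives consequences for MAR, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Polychromatic X-ray CT with a known segmentation

Let $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$. We write $L=(\phi,s)$ for the line $\{x\cdot\theta=s\}$, so that $(\phi+\pi,-s)$ is the same line. The Radon transform is $\mathcal Pu(L)=\int_Lu$.

The spectrum is a probability measure $\nu$ on the energies $E$. The mass attenuation coefficients $\mu_1$ of tissue and $\mu_2$ of metal are measurable, with $0<\mu_-\le\mu_i(E)\le\mu_+<\infty$. Set
$$F(y_1,y_2)=-\log\int e^{-\mu_1(E)y_1-\mu_2(E)y_2}\,d\nu(E).$$
Let $D$ be a measurable metal set and $u\ge0$ a bounded, compactly supported density. The measured sinogram is
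$$Y_D(u)=F\big(\mathcal P(u1_{D^c}),\mathcal P(u1_D)\big).\tag{2.1}$$
Equality of sinograms means equality for every $\phi$ and almost every $s$.

**Condition 1.** The ratio $\mu_2/\mu_1$ is not $\nu$-almost everywhere constant.

We assume Condition 1 throughout, except in Corollary 5.1.

The function $F$ is smooth on $\mathbb R^2$. Its gradient is the mean of $\mu=(\mu_1,\mu_2)$ under the probability measure proportional to $e^{-\mu\cdot y}d\nu$, and $-F''$ is the covariance. Hence $\partial_iF\in[\mu_-,\mu_+]$. If $\tau\ne0$, then $\mu\cdot\tau$ does not vanish almost everywhere. Therefore
$$F''(y)[\tau,\tau]<0\qquad\text{whenever }\tau\neq0\text{ and }\nabla F(y)\cdot\tau=0.\tag{2.2}$$

### 2.2. Pairs of mixtures

A pair of objects is described by $U=(U_1,U_2,U_3,U_4)$. Here $U_1,U_2$ are the tissue and metal densities of the first object, and $U_3,U_4$ are those of the second. For $g\in\mathbb R^4$ let
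$$H(g)=F(g_1,g_2)-F(g_3,g_4),\qquad n(g)=\nabla H(g).$$
We call $U\in C_c^\infty(\mathbb R^2;\mathbb R^4)$ *matched* if $H(\mathcal PU)=0$. All normals $n(g)$ lie in the box
$$\mathcal B=\{n:\ n_1,n_2,-n_3,-n_4\in[\mu_-,\mu_+]\}.$$
In particular, $H$ is globally Lipschitz. We write $e_1,\dots,e_4$ for the standard basis.

By (2.2), we can normalize the tangents to the level curves of $F$, in the first two and in the last two coordinates, to get smooth fields $\tau_1(g),\tau_2(g)\in\mathbb R^4$ with
$$n\cdot\tau_i=0,\quad H''[\tau_1,\tau_1]=-1,\quad H''[\tau_2,\tau_2]=1,\quad H''[\tau_1,\tau_2]=0.\tag{2.3}$$

The two objects consist of the same pure material at a point when $U$ lies in $K=K_1\cup K_2$, where
$$K_1=\{(a,0,b,0):a,b>0\},\qquad K_2=\{(0,a,0,b):a,b>0\}.$$
We write $K_i^M$ and $K^M$ for the subsets on which $a,b\in(1/M,M)$.

The symbol $\|\cdot\|_j$ denotes the $C^j$ norm, in $x$ or in $(\phi,s)$. A change of origin alters these norms by bounded factors. For $u$ supported in a fixed disc, $\|\mathcal Pu\|_j\le C_j\|u\|_j$. Periodic functions have period $2\pi$, and a bar denotes the mean over a period.

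## 3. The construction of indistinguishable images

### 3.1. Main results

**Theorem 3.1.** *Let $0<r_1<r_2$ and $\omega=\{r_1<|x|<r_2\}$. Let $f\in C_c^\infty(\mathbb R^2)$ be nonnegative, and positive on $\{|x|\le r_2\}$. There are $J\in\mathbb N$ and $\varepsilon_0>0$ with the following property. For every $h\in C_c^\infty(\{|x|<r_1\})$ with $\|h\|_J\le\varepsilon_0$, there are a measurable set $D\subset\omega$ and bounded densities $u,\tilde u\geq0$, bounded away from zero on $\{|x|\le r_2\}$, such that*
$$u=f\ \text{ and }\ \tilde u=f+h\quad\text{outside }\omega,\qquad Y_D(u)=Y_D(\tilde u).$$

The annulus may be arbitrarily thin, and no symmetry of $f$ or $h$ is needed. The proof passes through the following relaxation theorem.

**Theorem 3.2.** *Let $\omega\subset\mathbb R^2$ be bounded and open. Let $U$ be matched, with all four components positive on $\omega$. Suppose that $U_3/U_1$ and $U_4/U_2$ are bounded above and away from zero on $\omega$. Then for every $\varepsilon>0$ there are $M>1$ and a bounded measurable $U^*$, equal to $U$ outside $\omega$, such that*
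$$U^*/|U|\in K^M\ \text{ a.e. in }\omega,\qquad H(\mathcal PU^*)=0,\qquad\|\mathcal P(U^*-U)\|_{L^\infty}\le\varepsilon.$$

The last bound implies that $U^*\to U$ in the sense of distributions as $\varepsilon\to0$.

### 3.2. Correction of a sinogram mismatch

A mismatch $H(\mathcal PU)$ is in general not the Radon transform of a compactly supported function, so a linear inversion cannot remove it. We use instead the saddle shape (2.3) of the level sets of $H$. It allows a small loop on one level set to have its mean on that level set or on a neighbouring one, on either side.

**Lemma 3.1 (loops).** *Let $\mathcal G\subset\mathbb R^4$ be a closed ball. Let $z(g)$ be a smooth field with $n\cdot z=0$. Let $\gamma$ be a smooth real periodic function whose Fourier coefficients of order $0,\pm1$ vanish. There are $\sigma_0>0$ and a smooth $\mathbb R^4$-valued map $\Gamma(g,\eta,\sigma,t)$, defined for $g\in\mathcal G$, $|\eta|\le1$ and $|\sigma|\le\sigma_0$, which is periodic with mean zero in $t$ and satisfies*
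$$H(g+\sigma\Gamma)=H(g)-\sigma^2\eta,\tag{3.1}$$
$$\Gamma(g,\eta,0,t)=\gamma(t)z+a_1\tau_1\cos t+a_2\tau_2\sin t.\tag{3.2}$$
*Here $a_1\geq1$ is a constant depending only on $\mathcal G$, $z$ and $\overline{\gamma^2}$, and $1\le a_2(g,\eta)\le2a_1$.*

Appendix A contains the proof.

Next we realize a fast oscillation in the Radon domain by an image. A *patch* is a compact rectangle $Q=I\times S$ in $(\phi,s)$ with $|I|<\pi$, together with a number $b\in\mathbb R$. Its phase and its location map are
$$\Psi=s-b\phi,\qquad x_Q(\phi,s)=s\theta+b\theta^\perp.$$
A function supported in $Q$ is regarded as a function of lines. On smooth real periodic functions with mean zero, define the invertible operator $T$ by
$$Te^{ikt}=|k|^{1/2}e^{-i\pi\operatorname{sgn}(k)/4}e^{ikt}.$$

**Lemma 3.2 (waves).** *Let $\Sigma\subset Q$ be compact and $\lambda\geq1$. Let $A(\phi,s,t)$ be smooth, real, periodic with mean zero in $t$, and supported in $\Sigma\times\mathbb R$. Assume $|\partial_{\phi,s}^\alpha\partial_t^lA|\le c_{\alpha,l}\lambda^{|\alpha|}$. For $N\ge\lambda^4$ there is a smooth real function $v$, supported within distance $2/\lambda$ of $x_Q(\Sigma)$, such that for all $j$,*
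$$\|v\|_j\le C_jN^{j+2},\qquad\|\mathcal Pv-A(\cdot,N\Psi)\|_0\le C_jN^{-j}.\tag{3.3}$$
*The constants depend only on the patch and the $c_{\alpha,l}$. If $b=0$, $S\subset(0,\infty)$ and $\lambda$ is fixed, then*
$$v(s\theta)=\Big(\frac N{2\pi s}\Big)^{1/2}(TA)(\phi,s,Ns)+O(N^{-1/2})\tag{3.4}$$
*uniformly on the plane, where the main term is read as zero outside $x_Q(Q)$.*

This is proved in Appendix B. Together, the two lemmas remove a mismatch on one patch.

**Lemma 3.3 (one correction).** *Fix a patch $Q$, a bound $R$ and constants $c_j$. There are $\varepsilon_1>0$ and constants $C_j$ with the following property. Let $\lambda\ge1$, and let $\chi$ be smooth and supported in $Q$, with $0\le\chi\le1$ and $\|\chi\|_j\le c_j\lambda^j$. Let $U\in C_c^\infty(\mathbb R^2;\mathbb R^4)$, and put $g=\mathcal PU$ and $\mathcal E=H(g)$. If $\|g\|_0\le R$ and $\|\mathcal E\|_0\le\varepsilon_1$, there is a smooth $V$, supported within distance $2/\lambda$ of $x_Q(\operatorname{supp}\chi)$, such that for all $j$,*
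$$\|V\|_j\le C_j\|\mathcal E\|_0^{1/2}\lambda^{4j+8},\tag{3.5}$$
$$\|H(g+\mathcal PV)-(1-\chi^2)\mathcal E\|_0\le C_j(1+\|g\|_j)\lambda^{-j}.\tag{3.6}$$

The proof is in Appendix C.

We apply this step cyclically. Fix an annulus $\omega=\{r_1<|x|<r_2\}$ and radii $r_1<r<r'<r_2$. Every line with $|s|\le r'$ is interior to a patch such that
$$x_Q(Q)\subset\omega,\qquad\text{and either }b=0\text{ or }|x_Q|\le r\text{ on }Q.\tag{3.7}$$
Indeed, take $b=0$ if $|s|>r_1$, and otherwise choose $b$ with $r_1^2<s^2+b^2<r^2$. By compactness, there are finitely many such patches $Q^0,\dots,Q^{p-1}$, with smooth cutoffs $0\le\chi^i\le1$ supported in them, such that the sets $\{\chi^i=1\}$ cover $\{|s|\le r'\}$.

> **Algorithm 1 (exact matching).** Start from $U^{(0)}=U$, $\rho_0=r$ and a large $\lambda$. For $k=0,1,\dots$, put $\lambda_k=\lambda^{8^k}$ and proceed as follows.
>
> *Step 1.* Choose an even smooth cutoff $0\le\psi_k(s)\le1$, equal to $1$ for $|s|\le\rho_k$ and to $0$ for $|s|\ge\rho_k+1/\lambda_k$, with $\|\psi_k\|_j\le c_j\lambda_k^j$.
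>
> *Step 2.* Let $\chi_k=\psi_k\chi^i$, where $i\equiv k\pmod p$. Obtain $V^{(k)}$ from Lemma 3.3, applied to $U^{(k)}$, $\chi_k$ and $\lambda_k$.
>
> *Step 3.* Set $U^{(k+1)}=U^{(k)}+V^{(k)}$ and $\rho_{k+1}=\rho_k+3/\lambda_k$.

### 3.3. Splitting of mixtures into pure materials

Fine layers tangent to a line $L$ preserve matching to leading order if their amplitude is orthogonal to $n(\mathcal PU(L))$. The normals available at a point $x$ form the set
$$\mathcal N_U(x)=\{n(\mathcal PU(L)):L\ni x\}.$$
In the Hausdorff distance, this set depends continuously on $x$ and on $\mathcal PU\in C^0$.

**Definition 1.** Let $\mathcal N\subset\mathcal B$. A *splitting* of $W\in\mathbb R^4$ is a representation
$$W=pW_++(1-p)W_-,\qquad0<p<1,\qquad n\cdot W_+=n\cdot W_-\ \text{ for some }n\in\mathcal N.$$
The set $\mathcal H_1^M(\mathcal N)$ consists of the states that have a splitting with $W_+\in K_1^M$, $W_-\in K_2^M$ and $n\cdot W\ne0$. The set $\mathcal H_{k+1}^M(\mathcal N)$ consists of $\mathcal H_k^M(\mathcal N)$ and the states that have a splitting with $W_+\in\mathcal H_k^M(\mathcal N)$ and $W_-\in\mathcal H_k^M(\mathcal N)\cup K^M$. Finally, $\mathcal H^M=\bigcup_k\mathcal H_k^M$.

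All components of a state in $\mathcal H^M$ lie in $(0,M)$. If a splitting places $W$ in $\mathcal H_k^M$, then the whole open segment between $W_-$ and $W_+$ lies in $\mathcal H_k^M$.

**Lemma 3.4 (stability).** *If $W\in\mathcal H_k^M(\mathcal N)$, then $W'\in\mathcal H_k^M(\mathcal N')$ for all $(W',\mathcal N')$ sufficiently close to $(W,\mathcal N)$.*

**Lemma 3.5 (every mixture splits).** *If $\dim\operatorname{span}\mathcal N\ge3$, then $\bigcup_M\mathcal H^M(\mathcal N)=(0,\infty)^4$.*

The normals in Lemma 3.5 may be arbitrarily close to each other. This is why the theorems hold however weak the beam hardening is.

**Lemma 3.6 (uniform bound).** *Let $U^0$ satisfy the hypotheses of Theorem 3.2, and suppose that $\dim\operatorname{span}\mathcal N_{U^0}(x)\ge3$ on $\overline\omega$. There are $M$ and $\delta_0>0$ such that*
$$U^0(x)/|U^0(x)|\in\mathcal H^M(\mathcal N_U(x))$$
*for all $x\in\omega$ and all $U\in C_c^\infty$ with $\|\mathcal P(U-U^0)\|_0<\delta_0$.*

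Appendix D proves these three lemmas.

## 4. Convergence analysis

### 4.1. Convergence of Algorithm 1

**Proposition 4.1.** *Let $\omega=\{r_1<|x|<r_2\}$. There are an integer $J$ and a compact set $\omega'\subset\omega$ such that, for every $R$ and every $\lambda\ge\lambda_*(R)$, the following holds. Suppose that $U\in C_c^\infty(\mathbb R^2;\mathbb R^4)$ satisfies*
$$\|\mathcal PU\|_0\le R,\qquad\|\mathcal PU\|_J\le\lambda,\qquad\|H(\mathcal PU)\|_0\le\lambda^{-J},$$
*and that $H(\mathcal PU)=0$ for $|s|>r_1$. Then $U+V$ is matched for some smooth $V$ supported in $\omega'$ with $\|V\|_0\le1/\lambda$.*

*Proof.* Put $J=42\cdot8^p$, and let $\omega'\subset\omega$ be a compact neighbourhood of $\bigcup_ix_{Q^i}(Q^i)$. Run Algorithm 1, and write
$$g^k=\mathcal PU^{(k)},\qquad\mathcal E_k=H(g^k),\qquad\delta_k=\|\mathcal E_{k+1}-(1-\chi_k^2)\mathcal E_k\|_0.$$
For large $\lambda$ we have $\rho_k\le r'$ for all $k$. By (3.7), $V^{(k)}$ is supported in $\omega'\cap\{|x|\le\rho_{k+1}\}$. Hence $\mathcal E_k=0$ for $|s|>\rho_k$.

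Let $k\geq p$. On a given line, either $\mathcal E_{k-p}$ vanishes or one of $\chi_{k-p},\dots,\chi_{k-1}$ equals $1$. Therefore
$$\|\mathcal E_k\|_0\le\sum_{i=k-p}^{k-1}\delta_i\quad(k\ge p),\qquad\|\mathcal E_k\|_0\le\lambda^{-J}+\sum_{i<k}\delta_i\quad(k<p).\tag{4.1}$$

We show by induction that $\|\mathcal E_k\|_0\le\lambda_k^{-20}$ and $\|g^k\|_0\le R+1$. These bounds also make each application of Lemma 3.3 legitimate. They hold for $k=0$. If they hold for $i<k$, then (3.5) gives $\|V^{(i)}\|_j\le C_j\lambda_i^{4j-2}$. For large $\lambda$ it follows that $\|g^k\|_0\le R+1$. Since $\lambda_{i-1}^{4j}=\lambda_i^{j/2}$, we also have
$$\|g^i\|_j\le\|g^0\|_j+C_j\lambda_i^{j/2}\qquad(i\le k).$$
Now (3.6) yields
$$\delta_i\le C_j\big(\|g^0\|_j\lambda_i^{-j}+\lambda_i^{-j/2}\big)\qquad(i<k),\tag{4.2}$$
with constants independent of $i$, $k$, $\lambda$ and $U$. For $j=J$ this gives $\delta_i\le C\lambda_i^{-J/2}$. By (4.1),
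$$\|\mathcal E_k\|_0\le C\lambda_k^{-J/(2\cdot8^p)}=C\lambda_k^{-21}.$$
This closes the induction for large $\lambda$.

Next use (4.1) and (4.2) with arbitrary $j$. They show that $\|\mathcal E_k\|_0$ decays faster than every power of $\lambda_k$. By (3.5), the series $V=\sum_kV^{(k)}$ converges in $C^\infty$. Then $U+V$ is matched, and $\|V\|_0\le C\lambda^{-2}\le1/\lambda$. ∎

### 4.2. Oscillations that preserve matching

Let $\omega$ be bounded and open, and let $B$ be an open disc with $\overline B\subset\omega$. Place the origin at any point outside $\overline B$. Write $L_x$ for the line through $x$ orthogonal to $x$.

**Lemma 4.1 (layers).** *Let $U$ be matched, $\chi_0\in C_c^\infty(B)$ and $\varepsilon>0$. Let $\gamma_0$ be smooth, real and periodic with mean zero, and let $z(g)$ be smooth with $n\cdot z=0$. For all sufficiently large $N$ there is a matched $U'$ such that*
$$\big\|U'-U-\chi_0(x)\gamma_0(N|x|)\,z(\mathcal PU(L_x))\big\|_0<\varepsilon,\qquad\|\mathcal P(U'-U)\|_0<\varepsilon.$$
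*The difference $U'-U$ is supported in a compact subset of $\omega$ that depends only on $B$ and $\omega$.*

**Lemma 4.2 (enough normals).** *Let $U$ be matched and positive on $\omega$, and let $\varepsilon>0$. There is a matched $U^0$ with $U^0-U\in C_c^\infty(\omega)$, such that $|U_i^0-U_i|\le\varepsilon U_i$ on $\omega$ and $\dim\operatorname{span}\mathcal N_{U^0}(x)\ge3$ on $\overline\omega$.*

Both lemmas are derived from Proposition 4.1 in Appendix E.

### 4.3. Convergence of the splitting scheme

Let $U$ and $\varepsilon$ be as in Theorem 3.2. Apply Lemma 4.2 with a small tolerance. We obtain $U^0$ with $\frac12U_i\le U_i^0\le2U_i$ on $\omega$ and $\|\mathcal P(U^0-U)\|_0\le\varepsilon/2$. Put $w=|U^0|$, and take $M$ and $\delta_0\le\varepsilon/2$ from Lemma 3.6.

From now on $U$ denotes a variable pair. We call a matched $U$ *admissible* if
$$U-U^0\in C_c^\infty(\omega),\qquad\|\mathcal P(U-U^0)\|_0<\delta_0,\qquad\frac{U(x)}{w(x)}\in\mathcal H^M(\mathcal N_U(x))\ \text{ on }\omega.\tag{4.3}$$
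The pair $U^0$ is admissible, and admissible pairs are uniformly bounded. For $d>0$ define
$$\omega_0^d(U)=\{x\in\omega:\operatorname{dist}(U(x)/w(x),K^M)<d\},$$
$$\omega_k^d(U)=\omega_0^d(U)\cup\{x\in\omega:U(x)/w(x)\in\mathcal H_k^M(\mathcal N_U(x))\}.$$
By Lemma 3.4 these sets are open. They increase to $\omega$ as $k\to\infty$.

**Lemma 4.3 (one splitting).** *Let $U$ be admissible, $k\ge1$ and $d,\delta>0$. There is an admissible $U'$ with*
$$\|\mathcal P(U'-U)\|_0<\delta,\qquad|\omega_{k-1}^d(U')|>|\omega_k^d(U)|-\delta.$$

The proof is given in Appendix F.

By Plancherel's formula, $\langle V,U\rangle_{L^2}$ is a constant multiple of $\iint\mathcal PV\cdot|D_s|\mathcal PU\,ds\,d\phi$. Hence
$$|\langle V,U\rangle_{L^2}|\le C(U)\|\mathcal PV\|_0\qquad\text{for }U\in C_c^\infty(\mathbb R^2),\ V\in C_c^\infty(\omega).$$
This bound makes Step 2 below possible.

> **Algorithm 2 (separation of the materials).** Start from $U^0$. For $l=0,1,\dots$, put $d=2^{-l}$ and proceed as follows.
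>
> *Step 1.* Choose $k$ with $|\omega\setminus\omega_k^d(U^l)|<d/2$.
>
> *Step 2.* Apply Lemma 4.3 at the levels $k,k-1,\dots,1$. Take $\delta$ so small that the resulting pair $U^{l+1}$ satisfies
> $$|\omega\setminus\omega_0^d(U^{l+1})|<d,\qquad|\langle U^{l+1}-U^l,U^i\rangle_{L^2}|\le2^{-l}\quad(i\le l).$$

*Proof of Theorem 3.2.* For $m>l$ we have $|\langle U^m-U^l,U^l\rangle_{L^2}|\le2^{1-l}$. Therefore
$$0\le\|U^m-U^l\|_{L^2}^2\le\|U^m\|_{L^2}^2-\|U^l\|_{L^2}^2+2^{2-l}.$$
It follows first that the bounded sequence $\|U^l\|_{L^2}^2$ converges, and then that $U^l$ is a Cauchy sequence in $L^2$. Let $U^*$ be its limit. It is bounded and agrees with $U^0$ outside $\omega$.

The function $\operatorname{dist}(U^l/w,K^M)$ tends to zero in measure. Thus $U^*/w\in\overline{K^M}$ almost everywhere in $\omega$, which gives the first assertion with $3M$ in place of $M$.

For every $\phi$, Fubini's theorem gives $\mathcal PU^l(\phi,\cdot)\to\mathcal PU^*(\phi,\cdot)$ in $L^1(\mathbb R)$. Since $H$ is Lipschitz, $H(\mathcal PU^*)=0$. Finally, $|\mathcal P(U^*-U^0)|\le\delta_0\le\varepsilon/2$ almost everywhere, which gives the last assertion. ∎

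*Proof of Theorem 3.1.* Choose a nonnegative $m\in C_c^\infty(\mathbb R^2)$ that is positive exactly on $\omega$, and set
$$U=(f,\ m,\ f+h,\ m).$$
The mismatch $H(\mathcal PU)$ vanishes for $|s|>r_1$ and is bounded by $C\|h\|_0$.

Take $J$ and $\omega'$ from Proposition 4.1, and let $R$ bound $\|\mathcal PU\|_J$ for all $h$ with $\|h\|_J\le1$. Fix $\lambda\ge\max(R,\lambda_*(R))$ such that $1/\lambda<\min(f,m)$ on $\omega'$. Choose $\varepsilon_0\le1$ with $C\varepsilon_0\le\lambda^{-J}$ and $\varepsilon_0<\min_{|x|\le r_2}f$.

Proposition 4.1 gives a matched pair $U+V$ that is positive on $\omega$. Its two density ratios equal $1$ on $\omega\setminus\omega'$, so Theorem 3.2 applies and yields $U^*$. Define
$$D=\{x\in\omega:U^*(x)\in K_2\},\qquad u=U_1^*+U_2^*,\qquad\tilde u=U_3^*+U_4^*.$$
Then $U^*=(u1_{D^c},u1_D,\tilde u1_{D^c},\tilde u1_D)$ almost everywhere, and so $Y_D(u)=Y_D(\tilde u)$. The densities are bounded away from zero on $\omega$ because $|U+V|$ is. On the rest of the closed disc this follows from the choice of $\varepsilon_0$. ∎

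## 5. Consequences for metal artifact reduction

**Corollary 5.1.** *The map $Y_D$ is injective on bounded, compactly supported, nonnegative densities for every measurable $D$ if and only if $\mu_2/\mu_1$ is $\nu$-almost everywhere constant.*

*Proof.* If the ratio is not constant, apply Theorem 3.1 with $h\ne0$. If $\mu_2=c\mu_1$, then $Y_D(u)=F(\mathcal P((1_{D^c}+c1_D)u),0)$. The function $F(\cdot,0)$ is strictly increasing and $\mathcal P$ is injective, so $u$ is determined. ∎

The ambiguity need not be small.

**Corollary 5.2.** *Under Condition 1, for every $\Theta>1$ there are a measurable set $D$ and bounded, compactly supported densities $u,\tilde u\geq0$ with $Y_D(u)=Y_D(\tilde u)$ and $\int_D\tilde u>\Theta\int_Du>0$.*

*Proof.* Let $\omega$ be the open unit disc. Take nonnegative radial $f,m\in C_c^\infty$, with $f>0$ on $\overline\omega$ and $m>0$ exactly on $\omega$. For $t>0$ define $h_t(s)$ by
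$$F(\mathcal Pf+h_t,\ 2\Theta t\,\mathcal Pm)=F(\mathcal Pf,\ t\,\mathcal Pm).$$
The function $h_t$ is smooth, even and supported in $[-1,1]$, and it tends to zero in $C^\infty$ as $t\to0$.

By the range theorem [21], every smooth even function of $s$ supported in $[-1,1]$ is the Radon transform of a smooth function supported in $\overline\omega$. Write $h_t=\mathcal Pf_t$. The inversion formula gives $\|f_t\|_0\to0$. For small $t$, the pair $(f,tm,f+f_t,2\Theta tm)$ therefore satisfies the hypotheses of Theorem 3.2.

Define $D,u,\tilde u$ from $U^*$ as in the proof of Theorem 3.1. Since $\int v\,dx=\int\mathcal Pv\,ds$, the two metal masses tend to $t\int m$ and $2\Theta t\int m$ as $\varepsilon\to0$. ∎

Consider any reconstruction method whose inputs are the sinogram, the metal set and the physical model. This includes the weighted model of [1], whose weight is computed from the sinogram and the metal position. Such a method returns the same image for both objects in Theorem 3.1. For one of them, its $L^2$ error on the inner disc is at least $\|h\|_{L^2}/2$, although both objects are smooth there and contain no metal there.

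The geometry of $D$ matters. Suppose that $D$ is compact and convex and that $Y_D(u)=Y_D(\tilde u)$. Then $\mathcal P((u-\tilde u)1_{D^c})$ vanishes on almost all lines that miss $D$. The support theorem [21] gives $u=\tilde u$ outside $D$. Strict monotonicity of $F$ and injectivity of $\mathcal P$ then give $u=\tilde u$ on $D$.

## 6. Conclusions

Exact knowledge of the spectrum and of the segmentation does not make planar polychromatic CT uniquely solvable, unless the two materials are spectrally equivalent. A uniqueness guarantee for MAR must therefore use further information, such as the geometry of the metal, its homogeneity, or quantitative bounds on the densities.

The construction has limits. The metal set is only measurable, and it depends on the hidden feature. The density contrast $M$ is finite but is not estimated, and the hidden feature must be small in $C^J$. We do not decide whether uniqueness holds for every segmentation with smooth boundary, or for models in which the material is a prescribed function of the density.

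## Appendix A. Proof of Lemma 3.1

Define $a_1>0$ by $a_1^2=5+2\overline{\gamma^2}\max_{\mathcal G}|H''[z,z]|$. For a parameter $a\in\mathbb R$, let
$$q=\gamma(t)z+a_1\tau_1\cos t+a\tau_2\sin t.$$
Since $n\cdot q=0$, the function
$$\Xi=\sigma^{-2}\big[H(g+\sigma q+\sigma^2re_1)-H(g)\big]+\eta$$
extends smoothly to $\sigma=0$. There it equals $r\,\partial_1H(g)+\frac12H''[q,q]+\eta$. Also $\partial_r\Xi\ge\mu_-$ everywhere. Hence $\Xi=0$ has a unique solution $r=r(g,\eta,\sigma,a,t)$, which is smooth and periodic in $t$.

The functions $\gamma$, $\cos t$ and $\sin t$ are mutually orthogonal. By (2.3), at $\sigma=0$ we have
$$-\partial_1H(g)\,\bar r=\eta+\tfrac12\overline{\gamma^2}H''[z,z]+\tfrac14(a^2-a_1^2).$$
As a function of $a$, this has the simple positive zero
$$a_2=\big(a_1^2-4\eta-2\overline{\gamma^2}H''[z,z]\big)^{1/2}\in[1,2a_1].$$
By the implicit function theorem and compactness, this zero continues to a smooth solution $a(g,\eta,\sigma)$ of $\bar r=0$ for $|\sigma|\le\sigma_0$. With this value of $a$, take $\Gamma=q+\sigma re_1$. ∎

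## Appendix B. Proof of Lemma 3.2

Write $A=2\operatorname{Re}\sum_{k\ge1}A_ke^{ikt}$. The coefficients satisfy $|\partial^\alpha A_k|\le c_{\alpha,l}\lambda^{|\alpha|}k^{-l}$ for every $l$. It therefore suffices to treat a single wave $G=a(\phi,s)e^{iN\Psi}$, with $a$ supported in $\Sigma$ and $\|a\|_j\le c_j\lambda^j$. The result is then applied to $A_k$ at frequency $kN$ and summed over $k$.

Choose $\zeta\in C_c^\infty(\frac12,2)$ equal to $1$ near $1$. Let $\hat G(\phi,\xi)$ be the Fourier transform of $G$ in $s$. Define a Schwartz function $v_0$ by
$$\hat v_0(\xi\theta)=\zeta(\xi/N)\hat G(\phi,\xi)\qquad(\phi\in I,\ \xi>0),$$
with $\hat v_0=0$ outside this sector. Integration by parts gives $|\hat G(\phi,\xi)|\le C_l\lambda^l|\xi-N|^{-l}$. By the Fourier slice theorem, for $l\geq2$,
$$\|\mathcal Pv_0-G\|_0\le C_lN(\lambda/N)^l.\tag{B.1}$$

Fourier inversion gives
$$v_0(x)=\frac{N^2}{4\pi^2}\iiint e^{iN\Phi}a(\phi,s)\,\xi\zeta(\xi)\,ds\,d\xi\,d\phi,\qquad\Phi=\xi(x\cdot\theta-s)+s-b\phi.$$
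In particular, $\|v_0\|_j\le C_jN^{j+2}$. The gradient of the phase is
$$\nabla_{s,\xi,\phi}\Phi=(1-\xi,\ x\cdot\theta-s,\ \xi\,x\cdot\theta^\perp-b).$$
Hence $|\nabla\Phi|\ge c|x-x_Q(\phi,s)|$ on the support of the integrand.

Suppose that $\operatorname{dist}(x,x_Q(\Sigma))\ge1/\lambda$. Then the phase $\Phi/(1+|x|)$ has uniformly bounded derivatives, and its gradient has length at least $c/\lambda$. Each integration by parts gains a factor $\lambda^2/(N(1+|x|))$; see [22, Theorem 7.7.1]. Since $\lambda^2\le N^{1/2}$,
$$|v_0(x)|\le C_lN^{2-l/2}(1+|x|)^{-l}.\tag{B.2}$$

Choose a cutoff $\psi$ with $\|\psi\|_j\le C_j\lambda^j$, equal to $1$ within distance $1/\lambda$ of $x_Q(\Sigma)$ and supported within distance $2/\lambda$. By (B.1) and (B.2), the function $v=\psi v_0$ satisfies (3.3).

Finally, let $b=0$ and $S\subset(0,\infty)$, and fix $\lambda$. For $x$ near $x_Q(Q)$, the only critical point of $\Phi$ near the support is $(s,\xi,\phi)=(|x|,1,\arg x)$. The critical value is $|x|$. The Hessian is $-2\,ds\,d\xi-s\,d\phi^2$, with determinant of modulus $s$ and signature $-1$. Stationary phase [22, Theorem 7.7.5] gives, uniformly,
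$$v_0(s\theta)=\Big(\frac N{2\pi s}\Big)^{1/2}e^{-i\pi/4}a(\phi,s)e^{iNs}+O(N^{-1/2}).$$
Estimate (B.2) controls the remaining points and the difference $v-v_0$. This proves (3.4). ∎

## Appendix C. Proof of Lemma 3.3

If $\mathcal E=0$, take $V=0$. Otherwise, let $S_\lambda$ be convolution in $(\phi,s)$, at scale $1/\lambda$, with a real Schwartz kernel whose Fourier transform equals $1$ near the origin. Then
$$\|S_\lambda y\|_0\le C_*\|y\|_0,\qquad\|S_\lambda y\|_j\le C_j\lambda^j\|y\|_0,\qquad\|y-S_\lambda y\|_0\le C_j\lambda^{-j}\|y\|_j.$$
Put
$$\tilde g=S_\lambda g,\qquad\sigma=(C_*\|\mathcal E\|_0)^{1/2},\qquad\eta=\sigma^{-2}S_\lambda\mathcal E.$$
Then $|\tilde g|\le C_*R$ and $|\eta|\le1$, and both functions have $C^j$ norms at most $C_j\lambda^j$.

Take $\Gamma$ from Lemma 3.1 on the ball of radius $C_*R$, with $z=0$ and $\gamma=0$. Choose $\varepsilon_1$ so that $\sigma\le\sigma_0$. By the chain rule, each component of
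$$A=\chi\,\Gamma(\tilde g,\eta,\sigma\chi,t)$$
satisfies the hypotheses of Lemma 3.2, with constants independent of $U$ and $\lambda$. Apply that lemma with $N=\lambda^4$, and set $V=\sigma v$. The support statement and (3.5) follow.

By (3.1), $H(\tilde g+\sigma A)=H(\tilde g)-\chi^2S_\lambda\mathcal E$ for every $t$. Since $H$ is Lipschitz, the left side of (3.6) is at most
$$C\big(\|g-\tilde g\|_0+\|\mathcal E-S_\lambda\mathcal E\|_0+\|\mathcal PV-\sigma A(\cdot,N\Psi)\|_0\big).$$
The chain rule and the interpolation inequality $\|g\|_i\le C\|g\|_0^{1-i/j}\|g\|_j^{i/j}$ give $\|\mathcal E\|_j\le C_j(1+\|g\|_j)$. The smoothing estimates and (3.3) now yield (3.6). ∎

## Appendix D. Proofs of Lemmas 3.4–3.6

*Proof of Lemma 3.4.* Let $k=1$. Write $W=W^{(1)}+W^{(2)}$ with $W^{(i)}\in K_i$. The splitting is given by
$$p=\frac{n\cdot W^{(1)}}{n\cdot W},\qquad W_+=\frac{W^{(1)}}p,\qquad W_-=\frac{W^{(2)}}{1-p}.$$
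These quantities depend continuously on $(W,n)$, which proves the claim for $k=1$.

For the inductive step, take a splitting as in Definition 1 and choose $n'\in\mathcal N'$ close to $n$. Change one positive component of $W_-$ slightly, to obtain $W_-'$ with $n'\cdot W_-'=n'\cdot W'$. Put $W_+'=(W'-(1-p)W_-')/p$. This is a splitting of $W'$ with $W_\pm'$ close to $W_\pm$. An endpoint in $K^M$ stays in $K^M$, and the induction hypothesis applies to the other endpoints. ∎

*Proof of Lemma 3.5.* The set $\mathcal H=\bigcup_M\mathcal H^M(\mathcal N)$ is invariant under positive scaling. Suppose that $n\cdot X$ and $n\cdot X'$ have the same strict sign for some $n\in\mathcal N$. With $p=n\cdot X/n\cdot(X+X')$, the identity
$$X+X'=p\,\frac Xp+(1-p)\frac{X'}{1-p}$$
is a splitting. Under this sign condition we obtain the addition rule
$$X+X'\in\mathcal H\qquad\text{if }(X,X')\in(K_1\times K_2)\cup(\mathcal H\times K).\tag{D.1}$$

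Let $\mathcal C$ be the open cone of all $W\in(0,\infty)^4$ for which $n\cdot W$ takes both signs on $\mathcal N$. For $0<\kappa<\mu_-/\mu_+$, consider the following elements of $K$:
$$E_1=e_1+\kappa e_3,\quad E_2=e_2+\kappa e_4,\quad E_3=e_3+\kappa e_1,\quad E_4=e_4+\kappa e_2.$$
Every $n\in\mathcal B$ is positive on $E_1,E_2$ and negative on $E_3,E_4$.

*Step 1: $\mathcal C$ is connected.* Write $W=(\alpha t,\alpha(1-t),\beta t',\beta(1-t'))$ with $\alpha,\beta>0$ and $t,t'\in(0,1)$. Set
$$h_n(t,t')=\frac{tn_1+(1-t)n_2}{t'|n_3|+(1-t')|n_4|}.$$
Then $W\in\mathcal C$ if and only if
$$\inf_{n\in\mathcal N}h_n<\beta/\alpha<\sup_{n\in\mathcal N}h_n.\tag{D.2}$$
If this interval is empty, some positive vector with these values of $(t,t')$ is orthogonal to $\mathcal N$. Since $\dim\mathcal N^\perp\le1$, this happens for at most one pair $(t,t')$, which we call exceptional.

The projection $W\mapsto(t,t')$ is thus an open map from $\mathcal C$ onto a square with at most one point removed, and its fibres are connected. Hence $\mathcal C$ is connected.

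*Step 2: $\mathcal C$ meets $\mathcal H$.* The ratios $n_3/n_1$ and $n_4/n_2$ cannot both be constant on $\mathcal N$, since the span would then have dimension at most two. By symmetry, suppose that the first is not constant. There are $X\in K_1$ and $n,n'\in\mathcal N$ with $n\cdot X>0>n'\cdot X$. For small $\epsilon>0$, the state $X+\epsilon E_2$ lies in $\mathcal C$. By (D.1) it also lies in $\mathcal H$.

*Step 3: $\mathcal C\subset\mathcal H$.* Join a point of $\mathcal C\cap\mathcal H$ to a given point of $\mathcal C$ by a smooth path $W(r)$ in $\mathcal C$, where $0\le r\le1$. Replace the path by $e^{c(r-1)}W(r)$. It still lies in $\mathcal C$, starts in $\mathcal H$ and has the same endpoint. For large $c$, its velocity lies in a compact subset of $(0,\infty)^4$. For small $\kappa$, the velocity is therefore a positive combination of $E_1,\dots,E_4$.

Partition the path finely, and add the four terms of each increment one at a time. All intermediate sums remain in $\mathcal C$. So at each addition there is a normal of the required sign, and (D.1) keeps the sum in $\mathcal H$.

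*Step 4: the remaining states.* Let $W\notin\mathcal C$ be positive, with $(t,t')$ not exceptional. By (D.2), decreasing either $\alpha$ or $\beta$ moves $W$ into $\mathcal C$. In the first case there are $c_1,c_2>0$ such that $W-c_1E_1-c_2E_2\in\mathcal C$ for small $\kappa$. Choose a normal that is positive on this state. Two applications of (D.1) give $W\in\mathcal H$. The second case is the same, with $E_3,E_4$ and a normal that is negative on the state.

The states with exceptional $(t,t')$ lie in a two-dimensional subspace. Choose $Z$ outside this subspace and orthogonal to some $n\in\mathcal N$. For such a state $W$ and small $\epsilon$, both $W\pm\epsilon Z$ lie in $\mathcal H$, and they give a splitting of $W$. ∎

*Proof of Lemma 3.6.* Suppose the statement is false. Then there are $x_i\in\omega$ and $U^i$ with $\|\mathcal P(U^i-U^0)\|_0\to0$ such that
$$W^i:=U^0(x_i)/|U^0(x_i)|\notin\mathcal H^i(\mathcal N_i),\qquad\mathcal N_i:=\mathcal N_{U^i}(x_i).$$
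Along a subsequence, $x_i\to x_*\in\overline\omega$ and $W^i\to W^*$. Then $\mathcal N_i\to\mathcal N_{U^0}(x_*)$. If all components of $W^*$ are positive, Lemmas 3.5 and 3.4 give a contradiction.

Otherwise, the bounds on the density ratios imply $W^*\in K$. By symmetry, assume $W^*\in K_1$. Let $p_i\to0$ be the norm of the metal part of $W^i$, and pick $n^i\in\mathcal N_i$. Define $W_+^i$ as follows. Its metal part is the metal part of $W^i$ divided by $p_i$. Its two tissue components are chosen in a fixed compact subset of $(0,\infty)$ so that $n^i\cdot W_+^i=n^i\cdot W^i$. This is possible because $n^i\in\mathcal B$ and $|W^i|=1$.

By the ratio bounds, a subsequence of $W_+^i$ converges to a state with all components positive. Lemmas 3.5 and 3.4 give $W_+^i\in\mathcal H^M(\mathcal N_i)$ for a fixed $M$ and all large $i$. The state
$$W_-^i=\frac{W^i-p_iW_+^i}{1-p_i}$$
has no metal part and tends to $W^*$. After enlarging $M$, it lies in $K_1^M$ for large $i$. Hence $W^i\in\mathcal H^M(\mathcal N_i)$, a contradiction. ∎

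## Appendix E. Proofs of Lemmas 4.1 and 4.2

We begin with a construction common to both lemmas. Let $U$ be matched, and put $g=\mathcal PU$. The lines $L_x$ with $x\in\overline B$ lie in a patch with $b=0$ and $S\subset(0,\infty)$. Let $\chi$ be smooth, with compact support in $\{L_x:x\in B\}$. Take $\Gamma$ from Lemma 3.1 on a ball containing the range of $g$, and put $\Gamma_0(g,t)=\Gamma(g,0,0,t)$.

For large $N$ and $0<\sigma\le N^{-1/2}$, apply Lemma 3.2 to $A=\chi\Gamma(g,0,\sigma\chi,t)$. Fix its parameter $\lambda$ so large that $v$ is supported in $B$. Since $H(g+\sigma A)=0$, the mismatch of $U+\sigma v$ is $O(N^{-j})$ for every $j$. It vanishes on lines that miss $B$. The Radon transform of $U+\sigma v$ is uniformly bounded, and its $C^J$ norm is $O(N^{J+2})$.

Now apply Proposition 4.1, with parameter $N^{J+3}$, in a fixed annulus contained in $\omega$ whose inner disc is $B$. We obtain a matched $U'$ such that $U'-U$ is supported in a fixed compact subset of $\omega$, and
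$$\mathcal PU'=g+\sigma\chi\,\Gamma_0(g,Ns)+O(\sigma^2+N^{-2}),\tag{E.1}$$
$$(U'-U)(s\theta)=\sigma\Big(\frac N{2\pi s}\Big)^{1/2}\chi\,(T\Gamma_0)(g,Ns)+O(N^{-1/2}).\tag{E.2}$$
Both estimates are uniform.

*Proof of Lemma 4.1.* For an integer $k\ge7$, take
$$\gamma(t)=(T^{-1}\gamma_0)(kt),\qquad\chi(L_x)=|x|^{1/2}\chi_0(x),\qquad\sigma=\Big(\frac{2\pi}{kN}\Big)^{1/2}.$$
Then $T\gamma(t)=k^{1/2}\gamma_0(kt)$. The mean $\overline{\gamma^2}$ does not depend on $k$, so neither does $a_1$. By (3.2) and (E.2),
$$\big|U'(x)-U(x)-\chi_0(x)\gamma_0(kN|x|)z(g(L_x))\big|\le Ck^{-1/2}+C_kN^{-1/2},$$
with $C$ independent of $k$. By (E.1), $\|\mathcal P(U'-U)\|_0\le C_kN^{-1/2}$. Choose $k$ large and then $N$ large, and rename $kN$ as $N$. ∎

*Proof of Lemma 4.2.* Fix $x_0\in\overline\omega$. Choose $y\in\omega\setminus\{x_0\}$, and place the origin so that $L_y$ passes through $x_0$. Let $B$ be a small disc about $y$, and let $\chi=1$ near $L_y$. Use the construction with $z=0$, $\gamma=0$ and $\sigma=N^{-3/4}$. By (E.2), $\|U'-U\|_0=O(N^{-1/4})$.

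Write $L_y=(\phi_0,s_0)$. At $\phi=\phi_0$, the derivative $\partial_\phi(x_0\cdot\theta)$ has modulus $|x_0-y|\ne0$. Let $x$ lie in a small closed disc $O$ about $x_0$. Then there are three lines through $x$, with $\phi=\phi_0+O(1/N)$, on which $\chi=1$ and $Ns$ equals $0$, $\pi$ and $\pi/2$ modulo $2\pi$. By (E.1), the corresponding elements of $\mathcal N_{U'}(x)$ are
$$n+\sigma a_1H''\tau_1,\qquad n-\sigma a_1H''\tau_1,\qquad n+\sigma a_2H''\tau_2,$$
up to errors $O(1/N)=o(\sigma)$. All coefficients are evaluated on the line through $x$ with angle $\phi_0$.

By (2.3), the vectors $n$, $H''\tau_1$ and $H''\tau_2$ are linearly independent, uniformly for $x\in O$. Thus $\dim\operatorname{span}\mathcal N_{U'}(x)\ge3$ on $O$ when $N$ is large.

The disc $O$ does not depend on $U$. The rank property on a compact set survives small uniform changes of $\mathcal PU'$. Cover $\overline\omega$ by finitely many such discs, and perform the construction for each in turn with sufficiently small perturbations. These perturbations are supported in a fixed compact subset of $\omega$, on which the components of $U$ have a positive lower bound. This gives the relative estimate. ∎

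## Appendix F. Proof of Lemma 4.3

*Local choices.* Let $x_0\in\omega_k^d(U)$. There are a line $L_0\ni x_0$, a vector $Z$ orthogonal to $n(\mathcal PU(L_0))$, and numbers $-1\le t_-<0<t_+\le1$ with the following property. The state $(U(x_0)+tZ)/w(x_0)$ lies in $\mathcal H^M(\mathcal N_U(x_0))$ for $t\in[t_-,t_+]$, and it satisfies the condition defining $\omega_{k-1}^d$ for $t=t_\pm$.

Indeed, if $x_0\in\omega_{k-1}^d(U)$, take $Z=0$. Otherwise take a splitting of $U(x_0)/w(x_0)$ at level $k$, and put $Z=w(x_0)(W_+-W_-)$. Choose $t_\pm$ inside $(-p,1-p)$ and close to its endpoints. The property then follows from Definition 1 and Lemma 3.4.

By Lemma 3.4 and compactness of the segment, there are $\delta'>0$ and a neighbourhood $O\subset\omega_k^d(U)$ of $x_0$ such that the following holds. Suppose that $x\in O$, $t\in[t_-,t_+]$, and
$$\|\mathcal P(U'-U)\|_0<\delta',\qquad|U'(x)-U(x)-tZ|<2\delta'.\tag{F.1}$$
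Then $U'$ satisfies the last condition of (4.3) at $x$. If $t=t_\pm$, then also $x\in\omega_{k-1}^d(U')$.

Choose an origin $P\ne x_0$ for which $L_{x_0}=L_0$, and set
$$z(g)=Z-\frac{n(g)\cdot Z}{n_1(g)}\,e_1.$$
Then $n\cdot z=0$ and $z(\mathcal PU(L_0))=Z$. Shrink $O$ so that $P\notin O$ and $|z(\mathcal PU(L_x))-Z|<\delta'$ on $O$.

*Assembly.* By Vitali's covering theorem, finitely many disjoint closed discs $\overline{B_i}$, each contained in one of these neighbourhoods, cover $\omega_k^d(U)$ up to measure less than $\delta/2$. Attach the index $i$ to the corresponding choices.

Take $\chi_i\in C_c^\infty(B_i)$ with $0\le\chi_i\le1$, equal to $1$ on almost all of $B_i$. Take a smooth periodic $\gamma_i$ with mean zero and values in $[t_{i,-},t_{i,+}]$, equal to one of the two endpoints on almost all of the period. In both cases the exceptional part can have arbitrarily small measure.

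Apply Lemma 4.1 in the discs one after another. We obtain a matched $U'$ for which both $\mathcal P(U'-U)$ and
$$U'-U-\sum_i\chi_i(x)\,\gamma_i(N_i|x-P_i|)\,z_i(\mathcal PU(L_{i,x}))$$
are uniformly as small as we wish. Here $L_{i,x}$ is the line through $x$ orthogonal to $x-P_i$. The supports of $U'-U$ and $U-U^0$ lie in a compact set $\omega''\subset\omega$ that does not depend on the tolerances.

*Admissibility.* On each $B_i$, (F.1) holds with $t=\chi_i(x)\gamma_i(N_i|x-P_i|)$. On $\omega''\setminus\bigcup_iB_i$, the difference $U'-U$ is uniformly small, so Lemma 3.4 and compactness preserve the last condition of (4.3). For small tolerances we still have $\|\mathcal P(U'-U^0)\|_0<\delta_0$. On $\omega\setminus\omega''$ we have $U'=U^0$, and Lemma 3.6 applies. Thus $U'$ is admissible.

*Measure.* The set $\omega_{k-1}^d(U')$ contains every point of $B_i$ at which $\chi_i=1$ and $\gamma_i(N_i|x-P_i|)\in\{t_{i,-},t_{i,+}\}$. Use polar coordinates about $P_i$. As $N_i\to\infty$, the measure of these points tends to $|\{\chi_i=1\}|$ times the fraction of the period on which $\gamma_i$ takes an endpoint value. With suitable $\chi_i$, $\gamma_i$ and large $N_i$, the total loss inside the discs is less than $\delta/2$. ∎
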